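# The Critical Learning Rate for Benign Overfitting with α Sub-exponential Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okudo and Kobayashi proved benign overfitting for logistic gradient descent on mixtures with $\alpha$ sub-exponential inputs, under a learning rate condition that tightens as the tails become heavier. This paper determines, up to constants, how far such a condition can be relaxed. Under their other assumptions it can be removed. Under weaker assumptions, which let the dimension stay fixed as the confidence grows, it is necessary. For $n$ samples, dimension $p$ and failure probability $\delta$, let
$$\beta_*=n\,p^{\frac{\alpha}{4-2\alpha}}\left(\log\tfrac1\delta\right)^{-\frac{4-\alpha}{\alpha(2-\alpha)}}.$$
If $\beta_*\gg1/p$, every learning rate $\beta$ is safe. If $\beta_*\ll1/p$, the threshold after $t$ steps is $\beta\asymp\beta_*\log(\beta pt)$. Above it, we construct an example in which, with probability greater than $\delta$, gradient descent fits the training data and misclassifies almost every clean test point, although the maximum margin classifier is benign. In a range below the threshold, we also obtain matching bounds on the exponent of the excess error.

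## 1 Introduction

An overparameterized model can fit noisy labels exactly and still predict well. This phenomenon, benign overfitting, has been analyzed in linear regression [1] and in classification of sub-gaussian mixtures with corrupted labels [3, 4].

Okudo and Kobayashi [9] observed that features of trained networks have heavier tails, and extended the mixture analysis to $\alpha$ sub-exponential inputs. Their sufficient learning rate is of order $p^{-1}n^{2-4/\alpha}$, up to logarithms, and they conclude that heavier tails call for smaller steps. They do not prove that any such restriction is necessary.

The limit $t\to\infty$ cannot show necessity, since on non-degenerate data every constant learning rate leads to the maximum margin direction [14]. In this work, we therefore study the iterates themselves, from a polynomial time at which they already interpolate. We show that the tails restrict the learning rate through the confidence level, and we find the restriction up to constant factors.

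The worst case has two stages. First, two outliers drive gradient descent into a long cycle of period three, which inflates their weights. Then a shared coordinate passes this inflation on to many mislabeled samples. The exponent in $\beta_*$ comes from balancing the number of those samples against the size of their entries. Our upper bound shows that no other configuration does more harm.

### 1.1 Related works

**Benign overfitting in classification:** Chatterji and Long [4] analyzed the sub-gaussian version of our model. Cao et al. [3] sharpened their bound without label noise. Hashimoto et al. [7] proved benign overfitting of the maximum margin classifier under moment conditions, with requirements polynomial in $1/\delta$. Tsigler et al. [11] gave bounds for ridge regression that are sharp at constant confidence, and Zhu and Lu [15] studied large deviations of the risk of interpolators. These results concern estimators that do not depend on a learning rate. The factor $\sqrt n$ that we gain over [9] is familiar from [3, 7]. Our contribution is the joint dependence on $\beta$, $\delta$ and $\alpha$.

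**Large learning rates:** Wu et al. [13] showed that logistic gradient descent enters a stable phase for any learning rate, and Lemma 12 follows their argument. Tyurin [12] identified the large-step limit with the batch perceptron, and Lemma 11 is a weighted form of the perceptron norm bound [8, 13]. Crawshaw and Liu [5] showed that the unstable phase can last of order $\gamma^{-2}$ steps on planar data with normalized margin $\gamma$. Our cycle has this duration. These works concern optimization rather than test error.

## 2 Preliminaries

In this section, we describe the inputs, the algorithm and the assumptions.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $L=\log(1/\delta)$. The Euclidean, operator and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$.

Positive constants $c,K$ depend only on the model parameters $\alpha,\kappa$. The constant $C$ in the assumptions is chosen last, and $\varepsilon$ denotes a quantity that depends only on $\alpha,\kappa,C$ and tends to $0$ as $C\to\infty$. The values of $c,K,\varepsilon$ may change from line to line.

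### 2.2 α sub-exponential random variable

**Definition 1.** A random variable $Y$ is $\alpha$ sub-exponential if $\|Y\|_{\psi_\alpha}=\inf\{u>0:\mathbb E\exp(|Y/u|^\alpha)\le2\}$ is finite.

We fix $\alpha\in(0,1]$. After rescaling, lighter tails are covered by $\alpha=1$, where no learning rate condition will be needed.

### 2.3 Data generation process

Fix $\mu\in\mathbb R^p$ and an orthogonal matrix $U$.

1. Draw a clean label $\tilde y$ uniformly from $\{\pm1\}$.
2. Independently draw $q\in\mathbb R^p$ with independent mean-zero coordinates, $\|q_j\|_{\psi_\alpha}\le1$ and $\mathbb E\|q\|^2\ge\kappa p$.
3. Set $x=Uq+\tilde y\mu$. The observed label $y$ may depend on $(q,\tilde y)$, subject to $\mathbb P[y\ne\tilde y]\le\eta$.

This is the form to which [4, 9] reduce their model. The training set consists of $n$ independent copies. We put $z_i=y_ix_i$, $X=[z_1,\dots,z_n]$ and $\operatorname{err}(\theta)=\mathbb P[y\,\theta\cdot x\le0]$. We also fix the level
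$$\tau=(2\log(2np))^{1/\alpha}.$$

**Example 2 (Generalized normal models).** Let $U=I$ and $\mu_1=\mu_2=\mu_3=0$. Flip labels independently of everything else with probability $\eta\ge1/n$.

- In model GN, each $q_j$ has density proportional to $\exp(-|u|^\alpha/(1-2^{-\alpha}))$, so that $\|q_j\|_{\psi_\alpha}=1$.
- Model GN′ is the same, except that $q_1$ is replaced by $q_1\mathbf 1\{|q_1|>\tau\}$.

In both models we take $\kappa$ to be half the variance of $q_2$.

### 2.4 Gradient descent

Starting from $\theta^{(0)}=0$, we iterate
$$\theta^{(t+1)}=\theta^{(t)}-\beta\nabla R(\theta^{(t)}),\qquad R(\theta)=\sum_{i=1}^n\log(1+e^{-\theta\cdot z_i}).$$
A vector $\theta$ *interpolates* if $\theta\cdot z_i>0$ for all $i$. For separable data and small enough $\beta$, the direction of $\theta^{(t)}$ converges to that of the maximum margin classifier $w$ [10].

### 2.5 Assumptions

For a sufficiently large constant $C$ depending only on $\alpha,\kappa$, we assume:

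- **(B1)** $\delta\le1/C$ and $\eta\le1/C$.
- **(B2)** $n\ge C\log(1/\delta)$.
- **(B3)** $p\ge C\max\{n\|\mu\|^2,\ n^2(\log n)^{2/\alpha}\}$.
- **(B4)** Either (a) $\|\mu\|^2\ge\sqrt p\,\max\{1,\|U^\top\mu\|_\infty\}$, or (b) $\|\mu\|\ge C(\log(n/\delta))^{1/\alpha}$.

These are weaker than the conditions of [9], whose proof also uses $\eta\le1/C$. That paper requires (B4b), and has $\log(n/\delta)$ in place of $\log n$ in (B3). Condition (B4a) holds, for example, when $U=I$ and $\mu$ is a $0/1$ vector with at least $\sqrt p$ ones.

## 3 Main results

Define
$$\omega=\max\Big\{1,\frac{L^{2/\alpha}}p\Big\},\qquad \nu=\frac{4-\alpha}{4-2\alpha},\qquad t_0=\frac{n^2(1+\beta p\omega)^2}{\beta p}.$$
The ratio $\omega$ compares the square of an entry of probability $\delta$ with the squared norm of a typical input. For $t\ge t_0$, define
$$M=\beta p+\log(\beta pt),\qquad \rho=\frac{\|\mu\|^2}{\sqrt p}\min\Big\{\sqrt n,\ \frac{nM}{\beta p\omega}\Big\}.$$
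Here $M$ is the scale of a typical training margin.

### 3.1 Generalization bound

**Theorem 3.** There are constants $c,c_1\in(0,1)$ such that, under (B1)–(B4), the following holds with probability at least $1-\delta$, simultaneously for all $\beta>0$ and $t\ge t_0$. The iterate $\theta^{(t)}$ interpolates, and if $\beta p\,\omega^\nu\le c_1nM$, then
$$\operatorname{err}(\theta^{(t)})\le\eta+2\exp(-c\rho^\alpha).$$

Under the assumptions of [9] we have $\omega=1$, so the condition holds for every $\beta$. Letting $t\to\infty$ gives the following.

**Corollary 4.** Under (B1)–(B4), with probability at least $1-\delta$,
$$\operatorname{err}(w)\le\eta+2\exp\big(-c(n\|\mu\|^4/p)^{\alpha/2}\big).$$

### 3.2 Lower bound

The next theorem shows that both the condition in Theorem 3 and the dependence of $\rho$ on $\beta$ are sharp.

**Theorem 5.** Assume (B1)–(B4). Consider model GN′, or model GN with $nL^{2/\alpha}\le p^2$. With probability greater than $\delta$, simultaneously for all $\beta>0$ and $t\ge t_0$, the iterate $\theta^{(t)}$ interpolates and the following hold.

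1. If $\beta p\,\omega\ge C\sqrt nM$, then $\operatorname{err}(\theta^{(t)})\ge\eta+c\exp(-K\rho^\alpha)$.
2. If $\beta p\,\omega^\nu\ge CnM$, then
$$\operatorname{err}(\theta^{(t)})\ge1-\eta-2\exp\Big(-c\,\frac{\|\mu\|^{2\alpha}}{p^{\alpha/2}}\Big).$$

In part 2, the reversed classifier $-\theta^{(t)}$ attains the error exponent that [9] proves for $w$. The bound of Corollary 4 still holds on this event, so the failure is caused by the learning rate.

### 3.3 Learning rate

Let $\beta_*=n/(p\omega^\nu)$. When $\omega>1$, this is the expression in the abstract.

**Corollary 6.** Assume (B1)–(B4) and $t\ge t_0$.

1. If $\omega^\nu\le c_1n$, the bound of Theorem 3 holds for every $\beta$.
2. If $\omega^\nu\ge2Cn$, that bound holds for $\beta\le c_1\beta_*\log(\beta pt)$. In the models of Theorem 5, the reversal in its part 2 occurs for $\beta\ge2C\beta_*\log(\beta pt)$.
3. If $\alpha\ge(7-\sqrt{17})/4\approx0.719$, case 1 always applies. For every smaller $\alpha$, case 2 occurs along parameter sequences with $\|\mu\|^2/\sqrt p\to\infty$.

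Thus the reversal lasts from step $t_0$ until at least step $(\beta p)^{-1}\exp(\beta/(2C\beta_*))$. For comparison, the smoothness condition $\beta\le8\|X\|_{\rm op}^{-2}$ of [9] can be guaranteed with probability $1-\delta$ only for $\beta\lesssim1/(p\omega)$. This is smaller than $\beta_*$ by a factor of at least $\sqrt n$.

We can also fix $\beta$ and solve for the failure probability.

**Corollary 7.** In model GN′, assume $\eta\le1/C$, (B3), (B4a) and $\|\mu\|^2\ge C\sqrt p$. Let $t\ge n^2(1+\beta n^{2/\alpha})^2/(\beta p)$, and suppose that
$$Q:=p^{\alpha/2}\Big(n+\frac{n\log(\beta pt)}{\beta p}\Big)^{\frac{\alpha(2-\alpha)}{4-\alpha}}\le\frac n{C^2}.$$
Then $e^{-CQ}\le\mathbb P[\operatorname{err}(\theta^{(t)})\ge1/2]\le e^{-cQ}$.

**Example 8.** Take model GN with $\alpha=1/2$, $p=n^3$, $\delta=e^{-n/C}$ and $t=n^{10}$. Let $\mu$ be a $0/1$ vector with $\lfloor n^{7/4}\rfloor$ ones. Then $\omega\asymp n$ and $\nu=7/6$. For $n^{-9}\le\beta\le1$, the smallest error that can be guaranteed with probability $1-\delta$ is as follows, with suitable constants at the boundaries.

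| Learning rate | Error |
|---|---|
| $\beta\lesssim n^{-7/2}\log n$ | at most $\eta+2\exp(-cn^{3/8})$ |
| $n^{-7/2}\log n\lesssim\beta\lesssim n^{-19/6}\log n$ | $\eta+\exp\big(-\Theta(n^{-11/8}\sqrt{(\log n)/\beta})\big)$ |
| $\beta\gtrsim n^{-19/6}\log n$ | $1-\eta-o(1)$ |

## 4 Sketch of proofs of Theorems 3 and 5

In this section, we derive both theorems from lemmas that are proved in Appendix B. We assume (B1)–(B4), and rotate so that $U=I$. Put
$$k=\omega^{\alpha/(2-\alpha)},\qquad D=\sqrt nM+\beta p\omega,\qquad H=\beta p\,\omega^\nu=\sqrt k\,\beta p\omega.$$
Then $M\ge1$, and $\rho$ is within a factor $2$ of $nM\|\mu\|^2/(D\sqrt p)$. We will repeatedly use
$$n\tau\le\varepsilon\sqrt p,\qquad k\le L\le\varepsilon n,\qquad \sqrt kD\le H+\varepsilon nM.\tag{1}$$
The first bound follows from (B3) if $p\le n^8$, and from $\tau\le K(\log p)^{1/\alpha}$ otherwise. The second follows from $p\ge L$ and (B2), and it implies the third.

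Let $g(u)=1/(1+e^u)$. Then $\theta^{(s)}=Xa^{(s)}$, where the weights
$$a_i^{(s)}=\beta\sum_{s'<s}g(z_i\cdot\theta^{(s')})$$
increase with $s$. We abbreviate $a=a^{(t)}$. Let $\chi_i=y_i\tilde y_i$, and let $\mathcal N=\{i:\chi_i=-1\}$ be the set of noisy samples.

**Definition 9.** A sample is *regular* if $z_i=b_i+v_i$ with $b_i=\chi_i\mu+\xi_i$, where $B=[b_1,\dots,b_n]$ and $V=[v_1,\dots,v_n]$ satisfy:

- **(R1)** $V$ has at most $L$ nonzero entries, and $\sum_{i,j}|V_{ji}|^\alpha\le4L$.
- **(R2)** For every $i$, $\|\xi_i\|_\infty\le\tau$, $\ \kappa p/2\le\|b_i\|^2\le Kp$, and $\sum_{j\ne i}|b_i\cdot b_j|\le\varepsilon p$.
- **(R3)** For every $i$, $|\mu\cdot\xi_i|\le\|\mu\|^2/2$.
- **(R4)** $|\mathcal N|\le\varepsilon n$.

Here $K$ and $\varepsilon$ are fixed as large as Lemmas 10 and 14 require.

**Lemma 10.** The sample is regular with probability at least $1-\delta$.

The next three lemmas hold for every regular sample, every $\beta>0$ and every $t\ge t_0$. The first controls the weights in $\ell^2$.

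**Lemma 11.** For all $s\le t$,
$$cp\|a^{(s)}\|^2\le\|\theta^{(s)}\|^2\le K\sqrt nM\|a^{(s)}\|+K\beta\sqrt{p\omega}\sum_i\|v_i\|a_i^{(s)}+\frac{2n}p.\tag{2}$$
Consequently $\|a^{(s)}\|\le KD/p$, and both $\|\theta^{(s)}\|$ and $\|Va^{(s)}\|$ are at most $KD/\sqrt p$.

**Lemma 12.** The iterate $\theta^{(t)}$ interpolates.

The proofs in [4, 9] bound the ratio between any two sample losses. No constant bound of that kind survives outliers, so we use the following $\ell^1$ estimates instead.

**Lemma 13.** Let $I_0=\{i:v_i=0\}$. Then:

1. $p\sum_{i\in I}a_i\le K(|I|M+H)+\varepsilon nM$ for every $I\subset[n]$.
2. $cnM-\varepsilon H\le p\sum_{i\in I_0}a_i\le KnM+\varepsilon H$.
3. $|\mu\cdot Va|\le(KH+\varepsilon nM)\|\mu\|^2/p$.

*Proof of Theorem 3.* By Lemmas 10 and 12, it suffices to bound the error for a regular sample with $H\le c_1nM$. By (R3), (R4) and Lemma 13,
$$\mu\cdot\theta^{(t)}\ge\|\mu\|^2\Big(\frac12\sum_ia_i-2\sum_{i\in\mathcal N}a_i\Big)-|\mu\cdot Va|\ge(c-Kc_1-\varepsilon)\frac{nM\|\mu\|^2}p.$$
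Choose $c_1$ small, and then $C$ large. Lemma 11 gives
$$\mu\cdot\theta^{(t)}\ge c\rho\,\|\theta^{(t)}\|.\tag{3}$$
Since $\operatorname{err}(\theta)\le\eta+\mathbb P[|\theta\cdot q|\ge\mu\cdot\theta]$, Proposition 17 completes the proof. ∎

We now turn to the models of Theorem 5. Since $k\le n$, the hypothesis of its part 2 implies that of part 1. The latter implies $\omega\ge C\sqrt n$, because $M\ge\beta p$. We may therefore assume $\omega\ge C\sqrt n$, as otherwise only interpolation is claimed.

For a small constant $c_0$, set
$$T=(c_0L)^{1/\alpha},\qquad m=\big\lfloor(T^2/p)^{\alpha/(2-\alpha)}\big\rfloor,\qquad r=\sqrt{p/m},\qquad F=\{3,\dots,m+2\}.$$
Then $T^2\asymp p\omega$ and $ck\le m\le k$. Write $z_{ij}$ for the $j$-th coordinate of $z_i$. Let $\mathcal A$ be the event that samples $1,\dots,m+2$ are noisy and
$$z_{11}\in[2T,2T+T^{-1}],\qquad z_{21}\in[-T-T^{-1},-T],$$
$$z_{12},z_{13}\in[\sqrt p,2\sqrt p],\qquad z_{i2}\in[-2r,-r]\quad(i\in F).$$
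Coordinate 1 creates the cycle. Coordinate 2 transfers weight from sample 1 to $F$. Coordinate 3 exposes the classifier to the tail of a test input.

**Lemma 14.** For small enough $c_0$, with probability greater than $\delta$, the event $\mathcal A$ occurs, the sample is regular with $V$ supported exactly on the $m+4$ entries specified above, and $T\,\|(z_{i1})_{i\ge3}\|\le Kp$.

The next two lemmas hold on this event when $t\ge t_0$ and $\beta p\omega\ge C\sqrt nM$.

**Lemma 15.** We have $a_1\ge cD/p$.

**Lemma 16.** We have $\theta_3^{(t)}\ge cD/\sqrt p$ and $p\sum_{i\in F}a_i\ge cH$.

*Proof of Theorem 5.* Work on the event of Lemma 14, and write $\theta=\theta^{(t)}$. Lemma 12 gives interpolation. Every sample outside $I_0$ is noisy, and $\mu\cdot v_i=0$ for all $i$. Hence (R3) and Lemmas 13 and 16 give
$$\mu\cdot\theta\le\|\mu\|^2\Big(\frac32\sum_{i\in I_0}a_i-\frac12\sum_{i\in F}a_i\Big)\le(KnM-cH)\frac{\|\mu\|^2}p.\tag{4}$$
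The law of $\theta\cdot q$ is symmetric and continuous, so
$$\operatorname{err}(\theta)=\eta+(1-2\eta)\,\mathbb P[\theta\cdot q<-\mu\cdot\theta].$$

By (4) and Lemma 16, $\mu\cdot\theta\le K\rho\,\theta_3$. The sum $\sum_{j\ne3}\theta_jq_j$ is symmetric and independent of $q_3$. The last probability is therefore at least $\frac12\mathbb P[q_3<-K\rho]\ge c\exp(-K\rho^\alpha)$, which proves part 1.

If $H\ge CnM$, then (4) and $\|\theta\|\le KD/\sqrt p\le KH/\sqrt p$ give $\mu\cdot\theta\le-c\|\theta\|\|\mu\|^2/\sqrt p$. Proposition 17 proves part 2. ∎

## 5 Conclusion

The main findings are the following.

1. Under the other assumptions of [9], no learning rate condition is needed, even at finite times.
2. Under (B1)–(B4), a condition can be necessary for benign overfitting exactly when $\alpha<(7-\sqrt{17})/4$. The threshold is then of order $\beta_*\log(\beta pt)$.
3. Below the threshold there is a range in which the error exponent decays like $\beta^{-\alpha}$, up to logarithms. Above it, the classifier can be reversed.

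The obstruction requires $\log(1/\delta)>p^{\alpha/2}$, so it is too rare to observe by direct simulation. In particular, it does not explain the experiments on the learning rate in [9], whose parameters lie outside (B3).

Two questions remain open:

1. Does the threshold stay the same for model GN when $nL^{2/\alpha}>p^2$? In that range our lower bound modifies one coordinate.
2. What is the threshold for polynomial tails, where tuning $z_{11}/z_{21}$ no longer has negligible probability cost?

## A Concentration inequality

Besides Hoeffding's inequality, we use the following two results.

**Proposition 17 (A special case of [6, Theorem 1.5]).** Let $Y_j$ be independent and mean-zero, with $\|Y_j\|_{\psi_\alpha}\le1$. For every unit vector $e$ and every $u>0$,
$$\mathbb P\Big[\Big|\sum_je_jY_j\Big|\ge u\Big]\le2\exp(-cu^\alpha).$$

**Proposition 18 (Bernstein's inequality [2]).** Let $Y_j$ be independent, with $|Y_j|\le b$ and $\sum_j\operatorname{Var}Y_j\le v$. With probability at least $1-2e^{-u}$,
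$$\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\le K(\sqrt{vu}+bu).$$

## B Missing proofs

### B.1 Proof of Lemma 10

Let $q_i'$ be $q_i$ with all entries larger than $\tau$ in absolute value set to zero. Take $\xi_i=y_iq_i'$ and $v_i=y_i(q_i-q_i')$. Each entry satisfies
$$\mathbb E\exp\big(\tfrac12|q_{ij}|^\alpha\mathbf 1\{|q_{ij}|>\tau\}\big)\le1+2e^{-\tau^\alpha/2}=1+\frac1{np}.$$
By independence and Markov's inequality, $\sum|V_{ji}|^\alpha\le4L$ except with probability $e\delta^2$. Each nonzero entry contributes at least $\tau^\alpha\ge4$, so (R1) follows.

We have $\mathbb P[|q_{ij}|>\tau]\le(np)^{-2}$. By Cauchy–Schwarz, truncation changes the first two moments of an entry by at most $K/(np)$. We now apply Proposition 18 three times with $u=2n$, using (1).

- **Norms.** We have $\big|\|q_i'\|^2-\mathbb E\|q\|^2\big|\le K(\sqrt{np}+\tau^2n)\le\varepsilon p$.
- **Inner products.** Condition on $q_i'$ with $\|q_i'\|^2\le Kp$, and fix signs $\sigma_j$. The sum $\sum_{j\ne i}\sum_l\sigma_jq'_{il}q'_{jl}$ has independent terms bounded by $\tau^2$, variance at most $Knp$ and mean at most $K\tau$. A union bound over the signs gives $\sum_{j\ne i}|q_i'\cdot q_j'|\le K(n\sqrt p+\tau^2n)\le\varepsilon p$.
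- **Signal direction.** Under (B4a), $|\mu\cdot q_i'|\le K(\sqrt n\|\mu\|+n\tau\|\mu\|_\infty)\le\varepsilon\|\mu\|^2$.

These bounds hold for all $i$ except with probability $Kn2^ne^{-2n}\le\delta^2$.

Under (B4b), Proposition 17 gives $|\mu\cdot q_i|\le\|\mu\|^2/4$ for all $i$, except with probability $\delta^2$. Also $|\mu\cdot v_i|\le\|\mu\|(4L)^{1/\alpha}\le\|\mu\|^2/4$. Thus (R3) holds in both cases.

It follows that $|b_i\cdot b_j-\xi_i\cdot\xi_j|\le2\|\mu\|^2\le\varepsilon p/n$ for all $i,j$. This gives (R2), whatever the signs $\chi_i$ are.

Finally, Hoeffding's inequality gives $|\mathcal N|\le\eta n+\sqrt{nL}\le\varepsilon n$ except with probability $\delta^2$. The total failure probability is at most $K\delta^2\le\delta$. ∎

### B.2 Proof of Lemma 11

By (R2) and Gershgorin's theorem, the eigenvalues of $B^\top B$ lie in $[cp,Kp]$. Let $J$ index the nonzero rows of $V$. The corresponding rows of $B$ satisfy
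$$\|B_J\|_{\rm HS}^2\le2nL\tau^2+2n\|\mu\|^2\le\varepsilon p.$$
The matrices $X$ and $B$ agree outside $J$. Hence $\|Xu\|^2\ge\|Bu\|^2-\|B_Ju\|^2\ge cp\|u\|^2$ for all $u$, which is the first inequality in (2).

Since $\alpha\le1$, (R1) gives
$$S:=\sum_i\|v_i\|\le(4L)^{1/\alpha}\le K\sqrt{p\omega}.$$
Write $g_i=g(z_i\cdot\theta^{(s)})\in[0,1]$. Then
$$\Big\|\sum_ig_iz_i\Big\|^2\le Kp\sum_ig_i+2S\sum_ig_i\|v_i\|.$$
Put $\ell=\log(\beta pt)$. For every real $u$, we have $g(u)(u-\ell)\le e^{-u}(u-\ell)_+\le e^{-\ell}$. Expanding one step therefore gives
$$\|\theta^{(s+1)}\|^2-\|\theta^{(s)}\|^2\le\sum_i\beta g_i\big(2\ell+K\beta p+2\beta S\|v_i\|\big)+2\beta ne^{-\ell}.$$
Sum over the steps, using $\beta te^{-\ell}=1/p$ and $\|a^{(s)}\|_1\le\sqrt n\|a^{(s)}\|$. This proves (2).

The right side of (2) is at most $KD\|a^{(s)}\|+2D^2/p$. Solving the quadratic inequality gives the bounds on $a^{(s)}$ and $\theta^{(s)}$. The last bound follows from $Va^{(s)}=\theta^{(s)}-Ba^{(s)}$. ∎

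### B.3 Proof of Lemma 12

Let $\lambda=1+\beta p\omega$ and $G(\theta)=\sum_ig(z_i\cdot\theta)$. By Lemma 11,
$$\beta\sum_{s<t}G(\theta^{(s)})=\|a\|_1\le K\sqrt nD/p.$$
Since $\beta pt\ge n^2\lambda^2$, some $s<t$ satisfies
$$G(\theta^{(s)})\le Kn\,\frac{\lambda+\log(\beta pt)}{\beta pt}\le\frac{K\log n}{n\lambda}\le\frac\varepsilon\lambda.$$
The loss of sample $i$ equals $-\log(1-g(z_i\cdot\theta))$. Thus $G\le R$ always, and $R\le2G$ when $G\le1/2$. In particular $R(\theta^{(s)})\le2\varepsilon/\lambda$.

Let $Z=\max_i\|z_i\|$, so that $\beta Z^2\le K\lambda$. Suppose $R(\theta)\le2\varepsilon/\lambda$. A gradient step from $\theta$ changes each margin by at most $\beta Z^2R(\theta)\le1/2$. We have $|g'|\le g$, and hence $g(u+v)\le e^{|v|}g(u)$. So the Hessian of $R$ along the step has norm at most $e^{1/2}Z^2R(\theta)\le1/\beta$, and the step does not increase $R$.

By induction, $R(\theta^{(t)})\le2\varepsilon/\lambda<\log2$. Every margin is therefore positive. ∎

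### B.4 Proof of Lemma 13

We start with the inequality that produces the exponent $\nu$. Suppose that $\|u\|\le A$ and $|u_j|\le Ad_j/\sqrt p$, where $\sum_jd_j^\alpha\le4L$. By Hölder's inequality and $L/p^{\alpha/2}\le\omega^{\alpha/2}$,
$$\|u\|_1\le\Big(\sum_j|u_j|^\alpha\Big)^{\frac1{2-\alpha}}\Big(\sum_ju_j^2\Big)^{\frac{1-\alpha}{2-\alpha}}\le4A\sqrt k.\tag{5}$$
By (R1), we may take the $d_j$ to be either the row norms or the column norms of $V$.

Apply (5) to $u=Va^{(s)}$ with the row norms. Lemma 11 allows $A=KD/\sqrt p$, so
$$\|Va^{(s)}\|_1\le K\sqrt kD/\sqrt p\qquad(s\le t).$$
Under (B4a), multiplying by $\|\mu\|_\infty$ gives
$$|\mu\cdot Va^{(s)}|\le K\sqrt kD\|\mu\|^2/p.$$
Under (B4b), the same bound follows from $|\mu\cdot Va^{(s)}|\le\|\mu\|(4L)^{1/\alpha}\|a^{(s)}\|$. With (1), this proves part 3. It also gives
$$|b_i\cdot Va^{(s)}|\le K\sqrt kD\Big(\frac\tau{\sqrt p}+\frac{\|\mu\|^2}p\Big)\le\frac{\varepsilon\sqrt kD}n.$$

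Define
$$f_i=\sum_{j\ne i}|b_i\cdot b_j|a_j+\max_{s\le t}|b_i\cdot Va^{(s)}|,\qquad e_i=f_i+\frac{K\|v_i\|D}{\sqrt p}.$$
By (R2),
$$\sum_if_i\le\varepsilon p\|a\|_1+\varepsilon\sqrt kD.\tag{6}$$
We have $z_i\cdot\theta^{(s)}=b_i\cdot Ba^{(s)}+b_i\cdot Va^{(s)}+v_i\cdot\theta^{(s)}$, and the weights are increasing. Therefore
$$\big|z_i\cdot\theta^{(s)}-\|b_i\|^2a_i^{(s)}\big|\le e_i\qquad(s\le t).$$

We claim that
$$c(M-e_i)\le pa_i\le K(M+e_i).\tag{7}$$
For the upper bound, each step adds at most $\beta$ to the weight. Once $\|b_i\|^2a_i^{(s)}>e_i+\ell$, the remaining steps add at most $\beta te^{-\ell}=1/p$ in total. Hence $a_i\le(e_i+\ell)/\|b_i\|^2+\beta+1/p$.

For the lower bound, every margin of sample $i$ up to time $t$ is at most $Kpa_i+e_i$. Thus $2pa_i\ge\exp(\ell-Kpa_i-e_i)$, which implies $(K+2)pa_i\ge\ell-e_i$. The first step gives $2pa_i\ge\beta p$. Adding these inequalities completes the proof of (7).

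Let $u_i=(pa_i-K(M+f_i))_+$, with $K$ as in (7). Then $u_i\le K\|v_i\|D/\sqrt p$ and $\|u\|\le p\|a\|\le KD$. Applying (5) with the column norms gives $\|u\|_1\le K\sqrt kD$. So for every $I\subset[n]$,
$$p\sum_{i\in I}a_i\le K|I|M+K\sum_if_i+K\sqrt kD.\tag{8}$$
Take $I=[n]$, insert (6) and absorb the term $\varepsilon p\|a\|_1$. With (1), we obtain $p\|a\|_1\le K(nM+H)$, and hence $\sum_if_i\le\varepsilon(nM+H)$.

Part 1 now follows from (8) and (1). Part 2 follows by summing (7) over $I_0$, since $e_i=f_i$ there and $|I_0|\ge n-L\ge n/2$. ∎

### B.5 Proof of Lemma 14

By symmetry, $\zeta_i=y_iq_i$ has the law of $q$ and is independent of $\chi_i$. Also $z_i=\chi_i\mu+\zeta_i$. The definitions and (1) give
$$T\ge\sqrt p\ge r\ge2\tau\sqrt n,\qquad mr^\alpha=m^{1-\alpha/2}p^{\alpha/2}\le T^\alpha.$$
All intervals in the definition of $\mathcal A$ lie outside $[-\tau,\tau]$, where the density is at least $c\exp(-K|u|^\alpha)$. Two of them have length $1/T$, and the others have length at least $1$. Since $\eta\ge1/n$ and $\log n\le Kr^\alpha$,
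$$\mathbb P[\mathcal A]\ge n^{-(m+2)}T^{-2}e^{-KT^\alpha}\ge e^{-K'T^\alpha}=\delta^{K'c_0},$$
with $K'$ independent of $c_0$. For small $c_0$, this is at least $\sqrt\delta$.

To sample conditionally on $\mathcal A$, draw an unconditioned sample $(\chi_i^\circ,\zeta_i^\circ)$, and then overwrite the specified signs and entries. With probability at least $1/2$, the unconditioned sample has all of the following properties:

- It satisfies the estimates of Section B.1. This fails with probability at most $\delta$.
- No entry of any $\zeta_i^\circ$ exceeds $\tau$ in absolute value. This fails with probability at most $1/(np)$.
- $\sum_i(\zeta_{i1}^\circ)^2\le Kn$. By Markov's inequality, this fails with probability at most $1/4$.

Take $\xi_i=\zeta_i^\circ$ and $v_i=\zeta_i-\zeta_i^\circ$. Conditions (R2) and (R3) hold for any signs $\chi_i$. The matrix $V$ has $m+4\le c_0L+4\le L$ nonzero entries, and $\sum|V_{ji}|^\alpha\le KT^\alpha\le4L$ for small $c_0$. At most $L$ labels were changed, so (R4) also holds.

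In model GN′, the second property forces $z_{i1}=0$ for all $i\ge3$. In model GN, the third property and $nL^{2/\alpha}\le p^2$ give $T\|(z_{i1})_{i\ge3}\|\le KT\sqrt n\le Kp$. The whole event has probability at least $\sqrt\delta/2>\delta$. ∎

### B.6 Proof of Lemma 15

The hypothesis gives $D\asymp\beta T^2$, $\sqrt nM\le\varepsilon\beta T^2$ and $\sqrt p\le\varepsilon T$. Let $N=\lfloor\gamma T^2/p\rfloor$, where $\gamma$ is a small constant chosen after $c_0$ and before $C$.

For $s\le N$, we have $a_1^{(s)},a_2^{(s)}\le\beta N$. Moreover $\|v_1\|,\|v_2\|\le KT$ and $\sum_{i\in F}\|v_i\|^2\le9p$. So (2) gives
$$cp\|a^{(s)}\|^2\le K(\sqrt nM+\beta T\sqrt p)\|a^{(s)}\|+K\beta^2T^2N+\frac{2n}p,$$
and therefore
$$\|a^{(s)}\|\le(K\sqrt\gamma+\varepsilon)\frac{\beta T^2}p\qquad(s\le N).\tag{9}$$

Put $h_s=(2a_1^{(s)}-a_2^{(s)})/\beta$. By (9) and Lemma 14, for small $\gamma$,
$$|\theta_1^{(s)}-\beta Th_s|\le\frac{2\beta N}T+\frac{Kp}T\|a^{(s)}\|\le\frac{\beta T}8.$$
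The matrix $X$ without its first row has operator norm at most $K\sqrt p$. The other coordinates thus contribute at most $Kp\|a^{(s)}\|\le\beta T^2/8$, in absolute value, to any margin.

Suppose that $|h_s|\ge3/8$. Then the margins of samples 1 and 2 have absolute value at least $\beta T^2/8$, and their signs are those of $h_s$ and $-h_s$ respectively. Up to an error of $3e^{-\beta T^2/8}$, it follows that $h_{s+1}$ equals $h_s-1$ if $h_s>0$, and $h_s+2$ if $h_s<0$.

We have $h_1=1/2$. Since $\beta T^2\ge\sqrt n$ and $N\le n^{2/\alpha}$, we also have $3Ne^{-\beta T^2/8}\le1/8$. By induction, for $1\le s\le N$, the sequence $h_s$ stays within $1/8$ of the cycle
$$\tfrac12,\ -\tfrac12,\ \tfrac32,\ \tfrac12,\ -\tfrac12,\ \tfrac32,\ \dots$$
Sample 1 is misclassified at every third step, and its weight then grows by at least $\beta/2$. Since $t\ge t_0\ge4n^2\omega>N$ and $N$ is large, $a_1\ge\beta N/8\ge cD/p$. ∎

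### B.7 Proof of Lemma 16

Lemmas 11 and 15 give $\|a\|\le Ka_1$ and $\|Va\|\le K\sqrt p\,a_1$. In coordinates 2 and 3, the entries not specified by $\mathcal A$ contribute at most $\tau\sqrt n\|a\|\le\varepsilon\sqrt p\,a_1$ to $\theta^{(t)}$. With $A_F=\sum_{i\in F}a_i$, we obtain
$$\theta_3^{(t)}\ge(1-\varepsilon)\sqrt p\,a_1,\qquad \theta_2^{(t)}\ge(1-\varepsilon)\sqrt p\,a_1-2rA_F.$$
The first inequality proves the first claim.

For the second claim, it suffices to show that $A_F\ge c\sqrt m\,a_1$, because $\sqrt m\,pa_1\ge c\sqrt kD\ge cH$. We may assume $A_F\le\sqrt m\,a_1/8$, and then $\theta_2^{(t)}\ge\sqrt p\,a_1/2$. For $i\in F$, the only nonzero entry of $v_i$ is the second, and it is at most $-r/2$. Hence
$$\sum_{i\in F}v_i\cdot\theta^{(t)}\le-\tfrac14\sqrt m\,pa_1.$$

The symmetric matrix with entries $|b_i\cdot b_j|\mathbf 1\{i\ne j\}$ has operator norm at most $\varepsilon p$, by (R2). Thus
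$$\sum_{i\in F}b_i\cdot Ba\le KpA_F+\varepsilon\sqrt m\,pa_1.$$
The vector $Va$ is supported on the first three coordinates, where $\mu$ vanishes. So
$$\sum_{i\in F}b_i\cdot Va\le Km\tau\sqrt p\,a_1\le\varepsilon\sqrt m\,pa_1.$$
The three left sides add up to $\sum_{i\in F}z_i\cdot\theta^{(t)}$, which is positive by Lemma 12. Therefore $KpA_F\ge(\frac14-2\varepsilon)\sqrt m\,pa_1$. ∎

### B.8 Proofs of Corollaries 4, 6 and 7

*Corollary 4.* A regular sample is separable by Lemma 12. Choose $\beta$ small enough for [10] to apply, and let $t\to\infty$. Then $M\to\infty$, so (3) eventually holds with $\rho=\sqrt n\|\mu\|^2/\sqrt p$. The inequality passes to the limiting direction $w/\|w\|$, and Proposition 17 gives the bound. Only regularity was used, so the argument also applies on the event of Lemma 14. ∎

*Corollary 6.* Parts 1 and 2 follow by substituting $M=\beta p+\log(\beta pt)$ into Theorems 3 and 5.

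For part 3, (B2) and (B3) give $\omega\le\max\{1,n^{2/\alpha-2}/C\}$. For $\alpha\in(0,1]$,
$$\Big(\frac2\alpha-2\Big)\nu\le1\iff2\alpha^2-7\alpha+4\le0\iff\alpha\ge\frac{7-\sqrt{17}}4.$$
In this range, $\omega^\nu\le\max\{1,n/C\}\le c_1n$.

For smaller $\alpha$, choose $u>0$ with $(2/\alpha-2-4u)\nu>1$. Take $L=n/C$ and $p=\lceil n^{2+4u}\rceil$, and let $\mu$ be a $0/1$ vector with $\lceil n^{1+3u}\rceil$ ones. The assumptions hold for large $n$, and both $\omega^\nu/n$ and $\|\mu\|^2/\sqrt p$ tend to infinity. ∎

*Corollary 7.* Note that $Q=p^{\alpha/2}(nM/(\beta p))^{\alpha/(2\nu)}$. The choice $L=uQ$ therefore gives $H=\max\{\beta p,\ u^{2\nu/\alpha}nM\}$.

Apply Theorem 3 with $u=c_1$, and part 2 of Theorem 5 with $u=C$. In both cases (B1) and (B2) hold because $p^{\alpha/2}\le Q\le n/C^2$, and $t\ge t_0$ because $p\omega\le n^{2/\alpha}$. Since $\|\mu\|^2\ge C\sqrt p$, the first theorem gives an error below $1/2$ with probability at least $1-e^{-c_1Q}$. The second gives an error above $1/2$ with probability greater than $e^{-CQ}$. ∎
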